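\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bL}{\bm{L}}
\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\ket}[1]{|#1\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Random dimension reduction without a rank promise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
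Random dimension reduction moves $n$ unknown quantum states into $k$-dimensional registers without losing basis-independent information, provided the states lie in a common $k$-dimensional subspace. We remove this hypothesis. For arbitrary product inputs, dimension $(2+o(1))\sqrt n$ is necessary and sufficient: the optimal worst-case error is exactly the probability that a random permutation of $n$ letters has an increasing subsequence longer than $k$. If each state has weight at most $\eta$ outside an unknown $r$-dimensional subspace, dimension $r+O(1+\sqrt{\eta n})$ suffices.

We then prove a Johnson--Lindenstrauss lemma for unknown quantum states. An efficient channel acts jointly on $n$ states of any dimension and rank and, up to small error, applies one hidden Gaussian matrix with $k$ rows to all of them, with flagged erasures. The surviving fraction is of order $\min\{1,k/\sqrt n\}$, which is optimal, and it tends to one when $k\gg\sqrt n$. The results answer the robustness question of Lowe and Tan and give sample bounds for Tsallis relative entropies in terms of the smaller of the two ranks.
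\end{abstract}

\section{Introduction}

Classical data can be moved to a small space with no assumption on where it lies. A random hash function shortens the labels of $n$ samples while remembering which of them are equal. A random Gaussian matrix sends any $n$ vectors to dimension $O(\log n)$ and nearly preserves their distances~\cite{JL}. In both cases the size of the new space is set by the amount of data alone.

For unknown quantum states there are serious obstacles. Harrow, Montanaro, and Short~\cite{HMS} showed that no distribution over channels on a single system can reduce the dimension significantly and preserve Hilbert--Schmidt distances with high probability. One can project $d$-dimensional states onto a common random $k$-dimensional subspace~\cite{Sen,LTK}, but each state passes with probability only about $k/d$.

Acting on all the states together does better. Lowe and Tan~\cite[Theorem~1.1]{LT} study an efficient channel $\cR_k$ from $(\C^d)^{\otimes n}$ to $(\C^k)^{\otimes n}$, which appeared earlier in work of Yoshida, Soeda, and Murao~\cite{YSM}. It satisfies
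\begin{equation}\label{eq:LT}
\cR_k\bigl(W^{\otimes n}X_0(W^\dag)^{\otimes n}\bigr)=\E_{\bU\sim\mathrm U(k)}\,\bU^{\otimes n}X_0(\bU^\dag)^{\otimes n}
\end{equation}
for every isometry $W\colon\C^k\to\C^d$ and every operator $X_0$. Two features make this useful. The output retains all basis-independent information, and a product input becomes a mixture of product states, so that any algorithm for $k$-dimensional states can be run on it. However, \eqref{eq:LT} needs all the states to lie in one $k$-dimensional subspace, and any amount of depolarizing noise destroys this promise. In this work we show that each of the two features can be obtained with no promise, at a dimension of order $\sqrt n$, and that this order is optimal.

\subsection{Our results}

Call a product state $\rho_1\otimes\dots\otimes\rho_n$ \emph{$(r,\tau)$-concentrated} if some projector $P$ of rank at most $r$ satisfies
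\[
\sum_{i=1}^n\tr\bigl((I-P)\rho_i\bigr)\le\tau .
\]
Our channels do not know $P$. The promise in~\eqref{eq:LT} is the case $\tau=0$, and \emph{every} product state is $(0,n)$-concentrated.

\paragraph{Random dimension reduction for arbitrary states.}
Regard $\C^k$ as a subspace of $\C^d$, and put
\[
D_{\rm sym}(X,Y)=\tfrac12\bigl\|\E_{\bU\sim\mathrm U(d)}\,\bU^{\otimes n}(X-Y)(\bU^\dag)^{\otimes n}\bigr\|_1 .
\]
This is the largest total variation distance between the outcomes on $X$ and on $Y$ of a unitarily invariant measurement. Let $\bL_n$ be the length of the longest increasing subsequence of a uniformly random permutation of $n$ letters.

\begin{theorem}[Dimension reduction without a rank promise]\label{thm:main}
Let $1\le k\le d$.
\begin{enumerate}
\item If $X$ is $(r,\tau)$-concentrated, $k\ge r$, and $h=k-r+1$, then
\[
D_{\rm sym}(X,\cR_k(X))\le\frac{\tau^h}{(h!)^2}.
\]
This is at most $\epsilon$ once $k\ge r+e\sqrt\tau+\frac12\ln(1/\epsilon)$.
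\item Every fully separable state $X$ on $(\C^d)^{\otimes n}$ satisfies
\[
D_{\rm sym}(X,\cR_k(X))\le\Pr[\bL_n>k].
\]
If $d\ge n$, no channel into $(\C^k)^{\otimes n}$ has a smaller worst-case error on product states.
\end{enumerate}
\end{theorem}

The first item with $\tau=0$ and $r=k$ is~\eqref{eq:LT}. Baik, Deift, and Johansson~\cite{BDJ} proved that $(\bL_n-2\sqrt n)/n^{1/6}$ converges in distribution. Hence, for $d\ge n$ and any fixed error in $(0,1)$, the least possible output dimension is $2\sqrt n+O(n^{1/6})$.

\paragraph{A Johnson--Lindenstrauss lemma for unknown states.}
Theorem~\ref{thm:main} does not say that the output is a mixture of product states. Our second result restores this feature. For a matrix $G\colon\C^d\to\C^k$, define a linear map into operators on $\C^k\oplus\C\ket\bot$ by
\[
\cS_G(\rho)=G\rho G^\dag+\bigl(\tr\rho-\tr G\rho G^\dag\bigr)\,|\bot\rangle\langle\bot| .
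\]
If $\rho$ is a state and $\tr G\rho G^\dag\le1$, then $\cS_G(\rho)$ is a state: the system either survives and is multiplied by $G$, or is replaced by the erasure flag $\bot$.

\begin{theorem}[Gaussian sketch of unknown states]\label{thm:JL}
There is a universal constant $C$ with the following property. Let $n,k,d\ge1$, $r,\tau\ge0$, and $0<\epsilon<1$, and suppose that
\[
0<t\le\frac{k}{(\sqrt k+\sqrt b)^2},\qquad\text{where }\ b=C\bigl(r+\sqrt\tau+\ln(2n/\epsilon)\bigr).
\]
There is a channel $\cJ$ such that, for every $(r,\tau)$-concentrated state on $(\C^d)^{\otimes n}$,
\begin{equation}\label{eq:JL}
\Bigl\|\cJ(\rho_1\otimes\dots\otimes\rho_n)-\E_{\bG}\bigl[\mathbf 1_{\cG}\;\cS_{\bG}(\rho_1)\otimes\dots\otimes\cS_{\bG}(\rho_n)\bigr]\Bigr\|_1\le\epsilon .
\end{equation}
Here $\bG$ is a $k\times d$ matrix of independent complex Gaussians of variance $t/k$, and $\cG$ is the event that $\tr\bG\rho_i\bG^\dag\le1$ for all $i$. The channel can be implemented with $\mathrm{poly}(n,k,b,\log d)$ gates.
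\end{theorem}

Taking traces in~\eqref{eq:JL} shows that $\Pr[\cG]\ge1-\epsilon$. We call $t=\E\tr\bG\rho_i\bG^\dag$ the \emph{survival rate}. For arbitrary states and error $\epsilon=e^{-\sqrt n}$ we have $b=O(\sqrt n)$, so dimension $k=O(\sqrt n)$ allows a survival rate of $99\%$. When $d$ is large, $\bG$ has norm about $\sqrt{td/k}$, so $\cS_{\bG}$ is far from being a channel. The procedure produces only the average over $\bG$, and it does not reveal $\bG$.

\begin{theorem}[Optimality of the survival rate]\label{thm:lower}
Let $d\ge n\ge2$ and $0<t\le1$. If a channel satisfies~\eqref{eq:JL} on all pure product states with $\epsilon\le t^2/1000$, then $t\le24k/\sqrt n$.
\end{theorem}

The obstruction is already visible in pairwise overlaps. Any channel after which a swap test still distinguishes equal states from orthogonal ones, with constant bias, needs $k=\Omega(\sqrt n)$ (Proposition~\ref{prop:swap}). For known vectors, $O(\log n)$ would do.

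\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}p{0.36\linewidth}p{0.31\linewidth}p{0.25\linewidth}@{}}
\toprule
Quantity & From prior work & This work\\
\midrule
Dimension for $n$ arbitrary states & $n$ \cite{LT,YSM} & $2\sqrt n+O(n^{1/6})$, optimal\\
Dimension for states with weight $\eta$ outside $r$ dimensions & $r$, when $\eta\ll1/n$ \cite{LT,YSM} & $r+O(1+\sqrt{\eta n})$, all $\eta$\\
Survival rate of a common random projection, $k\le\sqrt n$ & $k/d$ \cite{Sen,LTK}; $\Omega(k/n)$ using \cite{LT} & $\Theta(k/\sqrt n)$\\
\bottomrule
\end{tabular}
\caption{Dimension reduction of $n$ unknown states of dimension $d\ge n$. The first two rows are for constant error in $D_{\rm sym}$.}
\end{table}

\paragraph{Application to learning symmetric properties.}
Lowe and Tan ask whether their procedure tolerates states that are only close to low rank. A direct perturbation argument needs the discarded weight to be small compared with $1/n$. We show that it may be as large as the target infidelity. Let $F$ denote the squared fidelity.

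\begin{corollary}[Robustness]\label{cor:robust}
Let $r\ge1$ and $0<\delta<1$. Suppose the $r$ largest eigenvalues of each of $\rho$ and $\sigma$ sum to at least $1-\delta$.
\begin{enumerate}
\item From $O(r^2/\delta)$ copies of each, one can compute states $\widehat\rho,\widehat\sigma$ of dimension $O(r)$ such that, with probability at least $0.99$, some isometry $W$ satisfies
\[
F(W\widehat\rho\,W^\dag,\rho)\ge1-O(\delta)\quad\text{and}\quad F(W\widehat\sigma W^\dag,\sigma)\ge1-O(\delta).
\]
\item For every $m\ge1$, a channel maps $O(m)$ copies of each state to within trace distance $0.01$ of $\E[\widehat\rho^{\,\otimes m}\otimes\widehat\sigma^{\otimes m}]$, where $\widehat\rho,\widehat\sigma$ are random states of dimension $O(r/\delta)$ with the same guarantee.
\end{enumerate}
\end{corollary}

In particular, all the bounds in~\cite[Table~1]{LT} hold for approximately low-rank states. The allowed weight beyond rank $r$ is of order $\epsilon^2$, or $\epsilon^{1/\alpha}$ for the $\alpha$-Tsallis relative entropy.

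Lowe and Tan also ask for bounds in terms of the smaller rank for quantities built from $\rho^p\sigma^q$. Theorem~\ref{thm:JL} gives a form of tomography that needs no assumption on either state (Theorem~\ref{thm:tomo}), and this yields the following.

\begin{corollary}[Minimum rank]\label{cor:min}
Fix $0<\alpha<1$, and let $0<\epsilon\le1/2$. If $\rho$ has rank at most $r$ and $\sigma$ is arbitrary, then $\tr(\rho^\alpha\sigma^{1-\alpha})$ can be estimated to additive error $\epsilon$, with probability $0.9$, using
\[
O\bigl(r^2/\epsilon^{2/\min\{\alpha,1-\alpha\}}\bigr)\ \text{ copies if }\alpha\ne\tfrac12,\qquad O\bigl(r^2\log^4(1/\epsilon)/\epsilon^4\bigr)\ \text{ copies if }\alpha=\tfrac12 .
\]
\end{corollary}

This covers the Tsallis relative entropies in both orders and the squared Hellinger distance.

\subsection{Discussion}

For identical copies of one state, the upper bounds in Theorem~\ref{thm:main} follow from the familiar description of weak Schur sampling by the RSK algorithm on a random word (see~\cite{OW}). That description does not apply to non-commuting states. We replace it by Lemma~\ref{lem:worst}, which says that orthogonal states are the worst case. For pure states, the extreme cases of that lemma are Hadamard's determinant inequality and Marcus's permanent inequality~\cite{Marcus}. The link between such inequalities and Young projectors is developed in~\cite{HM,RGKZ}. The proof of Theorem~\ref{thm:JL} is a hybrid argument in the style of Lindeberg, in which we change one direction of the Hilbert space at a time.

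Our learning results are generic, and estimators designed for a single quantity can do better. Chen, Gao, and Wang~\cite{CGW} determined the sample complexity of trace distance estimation for exact rank $r$, using~\eqref{eq:LT} to remove the ambient dimension. Patel~\cite{Patel} gave nearly optimal query bounds for trace distance when one state has low approximate rank. Lee and Jo~\cite{LJ} treated fidelity to a known state in terms of the smaller rank. We do not improve those bounds. Two questions remain open here.

\paragraph{Entangled inputs.} An antisymmetric input forces $k\ge n$, so some restriction on entanglement is necessary in Theorem~\ref{thm:main}. We do not know the optimal dimension for inputs with limited entanglement.

\paragraph{Constants and exponents.} The survival rate is determined only up to a constant factor, and we make no claim that the powers of $\epsilon$ in Corollary~\ref{cor:min} are optimal.

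\subsection{Notation}

All spaces are finite-dimensional, and we enlarge them when convenient by padding operators with zeros. We write $\psi$ for the projector onto a unit vector $\ket\psi$, and $\|\cdot\|_p$ for the Schatten norms. A permutation $\pi\in\mathfrak S_n$ acts on $\cH^{\otimes n}$ by $F_\pi$, and $\vee^n\cH$ is the symmetric subspace. To \emph{twirl} over a group of unitaries on $\cH$ is to average the conjugation by $U^{\otimes n}$ over its Haar measure. Gaussians are centered and circularly symmetric.

\section{Random dimension reduction for arbitrary states}\label{sec:rdr}

\subsection{Representation theory basics}

We use the following standard facts~\cite{JK,GW}.
\begin{itemize}
\item The irreducible representation $\Sp_\lambda$ of $\mathfrak S_n$ has dimension $f^\lambda$ and character $\chi_\lambda$. Its restriction to $\mathfrak S_m$ contains exactly the $\Sp_\mu$ with $\mu\vdash m$ and $\mu\subseteq\lambda$. The diagram $\lambda$ has $\ell(\lambda)$ rows. The \emph{content} of a box is its column index minus its row index. The sum of all transpositions acts on $\Sp_\lambda$ as the sum of the contents.
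\item Young's orthogonal basis of $\Sp_\lambda$ is indexed by standard tableaux $T$ and is adapted to restriction to $\mathfrak S_{n-1}$. Let $c_T(i)$ be the content of the box holding $i$. The transposition $(n-1\ n)$ has diagonal entries $1/(c_T(n)-c_T(n-1))$. Its other nonzero entries join tableaux that differ by exchanging $n-1$ and $n$.
\item Schur--Weyl duality gives $\cH^{\otimes n}\cong\bigoplus_{\lambda\vdash n}\Sp_\lambda\otimes V_\lambda(\cH)$. For a subspace $K\subseteq\cH$, the space $K^{\otimes n}$ corresponds to $\bigoplus_\lambda\Sp_\lambda\otimes V_\lambda(K)$, where $V_\lambda(K)\subseteq V_\lambda(\cH)$ is nonzero exactly when $\ell(\lambda)\le\dim K$. The projector onto the summand $\lambda$ is $\Pi_\lambda=\frac{f^\lambda}{n!}\sum_\pi\chi_\lambda(\pi)F_\pi$.
\end{itemize}
If $X$ is a product of orthonormal pure states, then $\tr(F_\pi X)=0$ for $\pi\neq\mathrm{id}$, so $\tr(\Pi_\lambda X)=(f^\lambda)^2/n!$. This is the Plancherel measure. Under it, $\lambda_1$ and $\ell(\lambda)$ are each distributed as $\bL_n$~\cite{Schensted}. A union bound and the inequality $h!\ge(h/e)^h$ give, for integers $h\geq1$ and $x\ge0$,
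\begin{equation}\label{eq:tail}
\Pr[\bL_m\ge h]\le\frac1{h!}\binom mh,\qquad\quad
\frac{\tau^h}{(h!)^2}\le\Bigl(1-\frac xh\Bigr)^{2h}\le e^{-2x}\quad\text{if }h\ge e\sqrt\tau+x .
\end{equation}

\subsection{Defining partial dimension reduction}

Our main tool leaves a subspace $E\subseteq\cH$ untouched and reduces only its complement. It appears only in the analysis, so $E$ may depend on the unknown states.

Let $\mathrm U_E$ be the group of unitaries that fix $E$ pointwise. Sort tensors by the set $S$ of positions lying in $E^\perp$, and apply Schur--Weyl duality to those positions:
\begin{equation}\label{eq:dec}
\cH^{\otimes n}\cong\bigoplus_{|\lambda|\le n}\mathcal M_\lambda\otimes V_\lambda(E^\perp),\qquad
\mathcal M_\lambda=\bigoplus_{S\subseteq[n],\,|S|=|\lambda|}E^{\otimes([n]\setminus S)}\otimes\Sp_\lambda .
\end{equation}
This is the isotypic decomposition under $\mathrm U_E$. Write $Y_{\lambda\lambda}$ for the diagonal blocks of an operator $Y$. By Schur's lemma,
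\begin{equation}\label{eq:norm}
\|Y\|_{[E]}:=\bigl\|\E_{\bU\sim\mathrm U_E}\,\bU^{\otimes n}Y(\bU^\dag)^{\otimes n}\bigr\|_1=\sum_\lambda\bigl\|\tr_{V_\lambda}Y_{\lambda\lambda}\bigr\|_1 .
\end{equation}
For a subspace $K\subseteq E^\perp$ of dimension $N$, define
\[
\cC_{E,K}(Y)=\bigoplus_{\ell(\lambda)\le N}\tr_{V_\lambda}(Y_{\lambda\lambda})\otimes\frac{I_{V_\lambda(K)}}{\dim V_\lambda(K)},\qquad
q_{E,N}(Y)=\sum_{\ell(\lambda)>N}\tr Y_{\lambda\lambda}.
\]
When $E=0$ we have $D_{\rm sym}(X,Y)=\frac12\|X-Y\|_{[0]}$, and the Schur-basis formula of~\cite{LT} for their channel reads
\begin{equation}\label{eq:R}
\cR_k(X)=\cC_{0,\C^k}(X)+q_{0,k}(X)\,I/k^n .
\end{equation}
They implement it to diamond-norm error $\epsilon$ with $\mathrm{poly}(n,\log d,\log(1/\epsilon))$ gates.

\begin{lemma}[Properties of partial reduction]\label{lem:partial}\leavevmode
\begin{enumerate}
\item[(a)] If $E\subseteq E'$, then $\|Y\|_{[E]}\le\|Y\|_{[E']}$.
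\item[(b)] If $K'\subseteq E^\perp$ and $Y$ is supported on $(E\oplus K')^{\otimes n}$, then $\|Y\|_{[E]}$ is the trace norm of the twirl of $Y$ over $\mathrm U(K')$ alone.
\item[(c)] The map $\cC_{E,K}$ is completely positive and trace non-increasing, and its outputs are supported on $(E\oplus K)^{\otimes n}$. Its Kraus operators commute with every operator that commutes with $\{U^{\otimes n}:U\in\mathrm U_E\}$.
\item[(d)] If $X\succeq0$, then $\|X-\cC_{E,K}(X)\|_{[E]}=\tr X-\tr\cC_{E,K}(X)=q_{E,N}(X)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), $\mathrm U_{E'}$ is a subgroup of $\mathrm U_E$, and twirling contracts the trace norm. For (b), the last expression in~\eqref{eq:norm} is unchanged if $\cH$ is replaced by $E\oplus K'$. For (c), each Kraus operator acts within one block and is the identity on $\mathcal M_\lambda$, whereas the commutant consists of the operators $\bigoplus_\lambda O_\lambda\otimes I$. For (d), the terms of~\eqref{eq:norm} with $\ell(\lambda)\le N$ vanish, and the others equal $\tr X_{\lambda\lambda}$.
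\end{proof}

\subsection{Proof of dimension reduction}

Put $\Pi_{>N}=\sum_{\ell(\lambda)>N}\Pi_\lambda$, so that $q_{0,N}(X)=\tr(\Pi_{>N}X)$.

\begin{lemma}[Orthogonal states are the worst case]\label{lem:worst}
For all states $\rho_1,\dots,\rho_n$ and all $N\ge0$,
\[
\tr\bigl(\Pi_{>N}\,\rho_1\otimes\dots\otimes\rho_n\bigr)\le\Pr[\bL_n>N].
\]
\end{lemma}

\begin{proof}
We may assume $n\ge2$ and $N\ge1$. View $\Pi_{>N}$ as a central element of the group algebra, and split it into cosets:
\[
\Pi_{>N}=a+\sum_{j<n}z_j\cdot(j\ n),\qquad a,z_j\in\C[\mathfrak S_{n-1}].
\]
Centrality gives $\pi z_j\pi^{-1}=z_{\pi(j)}$ for $\pi\in\mathfrak S_{n-1}$.

We claim that $z_{n-1}\preceq0$. We have
\[
z_{n-1}=\sum_{\ell(\lambda)>N}\frac{f^\lambda}{n!}\sum_{\pi\in\mathfrak S_{n-1}}\chi_\lambda\bigl(\pi\cdot(n-1\ n)\bigr)\,\pi .
\]
Let $\mu\vdash n-1$. By Schur orthogonality, the inner sum vanishes on $\Sp_\mu$ unless $\mu\subset\lambda$. In that case it acts as $(n-1)!/f^\mu$ times the compression of $(n-1\ n)$ to $\Sp_\mu\subseteq\Sp_\lambda$. So $z_{n-1}$ is diagonal in Young's basis of $\Sp_\mu$, and its entry at a tableau $T$ is
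\begin{equation}\label{eq:entry}
\sum_{\lambda\supset\mu,\ \ell(\lambda)>N}\frac{f^\lambda}{nf^\mu}\cdot\frac1{c(\lambda/\mu)-c_T(n-1)},
\end{equation}
where $c(\lambda/\mu)$ is the content of the added box. If $\ell(\mu)<N$, the sum is empty. If $\ell(\mu)>N$, it runs over all $\lambda\supset\mu$. It then agrees with the same computation for the element $\sum_\lambda\Pi_\lambda=\mathrm{id}$, and so it is zero. If $\ell(\mu)=N$, the only term adds a box in row $N+1$. That box has content $-N$, while every box of $\mu$ has content at least $1-N$, so~\eqref{eq:entry} is negative. This proves the claim. Write $z_{n-1}=-w^2$ with $w\in\C[\mathfrak S_{n-1}]$ self-adjoint.

Let $X'=\rho_1\otimes\dots\otimes\rho_{n-1}$, and let $\rho_n^{(j)}$ be the operator $\rho_n$ acting in position $j$. Tracing out position $n$ gives
\begin{equation}\label{eq:replace}
\tr(\Pi_{>N}\,X'\otimes\rho_n)=\tr(aX')+\tr\Bigl(\sum_{j<n}z_j\rho_n^{(j)}X'\Bigr).
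\end{equation}
Let $\mathcal A$ average the conjugation by $F_\pi$ over $\pi\in\mathfrak S_{n-1}$. Since $\mathcal A(F_\pi Y)=\mathcal A(YF_\pi)$ for every $Y$,
\[
\sum_{j<n}z_j\rho_n^{(j)}=-(n-1)\,\mathcal A\bigl(w^2\rho_n^{(n-1)}\bigr)=-(n-1)\,\mathcal A\bigl(w\rho_n^{(n-1)}w\bigr)\preceq0 .
\]
Thus the last term of~\eqref{eq:replace} is at most zero. It equals zero if $\rho_n\rho_j=0$ for all $j<n$. Hence replacing $\rho_n$ by a pure state in a new orthogonal direction cannot decrease the left-hand side. By centrality we may do this in each position in turn. We end with orthonormal pure states, for which the value is $\Pr[\bL_n>N]$.
\end{proof}

\begin{lemma}[Error of partial reduction]\label{lem:q}
Let $X=\rho_1\otimes\dots\otimes\rho_n$, let $P$ be a projector of rank at most $r$, and put $\eta_i=\tr((I-P)\rho_i)$. Let $N\ge r$ and $h=N-r+1$. Then for every subspace $E$,
\[
q_{E,N}(X)\le\frac1{h!}\sum_{|S|=h}\prod_{i\in S}\eta_i\le\frac{(\sum_i\eta_i)^h}{(h!)^2}.
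\]
\end{lemma}

\begin{proof}
Let $E'=E+\operatorname{im}P$, and choose $K\perp E'$ of dimension $N-r$. The operator $Y=\cC_{E',K}(X)$ is supported on $(E\oplus K')^{\otimes n}$ for some $K'\perp E$ of dimension at most $N$, so $q_{E,N}(Y)=0$. By Lemma~\ref{lem:partial}(a) and (d),
\[
q_{E,N}(X)\le\|X-Y\|_{[E]}\le\|X-Y\|_{[E']}=q_{E',N-r}(X).
\]
In the decomposition~\eqref{eq:dec} for $E'$, the label $\lambda$ can be measured in two steps. First measure the set $\bm S$ of positions lying in $(E')^\perp$, and then measure $\{\Pi_\lambda\}$ on those positions. Each $i$ belongs to $\bm S$ independently, with probability at most $\eta_i$, and the state after the first step is again a product. Lemma~\ref{lem:worst} and~\eqref{eq:tail} give
\[
q_{E',N-r}(X)\le\frac1{h!}\,\E\binom{|\bm S|}h\le\frac1{h!}\sum_{|S|=h}\prod_{i\in S}\eta_i .
\]
The final inequality of the lemma follows by expanding $(\sum_i\eta_i)^h$.
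\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By~\eqref{eq:R} and Lemma~\ref{lem:partial}(d), $D_{\rm sym}(X,\cR_k(X))\le q_{0,k}(X)$. The first item now follows from Lemma~\ref{lem:q} and~\eqref{eq:tail}. The upper bound in the second follows from Lemma~\ref{lem:worst} and linearity.

For optimality, let $X$ be a product of orthonormal pure states. Any state $Y$ on $(\C^k)^{\otimes n}$ has $\tr(\Pi_{>k}Y)=0$. Since $\Pi_{>k}$ is unitarily invariant, $D_{\rm sym}(X,Y)\ge\tr(\Pi_{>k}X)=\Pr[\bL_n>k]$.
\end{proof}

To recover~\eqref{eq:LT}, take $\tau=0$ and $r=k$. For a product state $X_0$, Lemma~\ref{lem:partial}(b) shows that the left side of~\eqref{eq:LT} has the same $\mathrm U(k)$-twirl as $X_0$. It is already invariant, and product states span all operators.

\section{A Johnson--Lindenstrauss lemma for unknown states}

\subsection{Algorithm description}

Set $N=\lceil r+e\sqrt\tau+2\ln(2n/\epsilon)\rceil$. We take the constant $C$ large enough that $b\ge4(N+2)$.

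\begin{algorithm}[The channel $\cJ$]\label{alg}\leavevmode
\begin{enumerate}
\item Apply $\cR_N$ to the input.
\item Sample a $k\times N$ matrix $\bG_0$ of independent complex Gaussians of variance $t/k$.
\item If $\|\bG_0\|_\infty\le1$, apply the channel $\cS_{\bG_0}$ to each of the $n$ registers. Otherwise output $\ket\bot^{\otimes n}$.
\end{enumerate}
\end{algorithm}

Step 1 is efficient by~\cite{LT}. The other steps consist of classical linear algebra and $n$ uses of a known channel from dimension $N$ to dimension $k+1$, each compiled to accuracy $O(\epsilon/n)$. This gives the gate count in Theorem~\ref{thm:JL}.

\subsection{Proof of the Gaussian sketch}

Work in $\cH=\C^d\oplus K$, where $K\cong\C^N$ is the output space of Step 1. Extend $\bG$ to a Gaussian matrix on $\cH$ whose restriction to $K$ is $\bG_0$. We have $\sqrt{k/t}\ge\sqrt k+\sqrt{N+2}+\sqrt b/2$. So Lemma~\ref{lem:gauss}, with $u=\sqrt b/4$, gives
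\begin{equation}\label{eq:contr}
\Pr\bigl[\|\bG|_H\|_\infty>1\bigr]\le p:=be^{-b/16}\qquad\text{for each subspace $H$ with }\dim H\le N+2 .
\end{equation}

The actual output uses only the columns of $\bG$ on $K$, and the target uses only those on $\C^d$. We pass from one to the other by exempting one direction at a time from dimension reduction. The exempted subspace becomes large, but each individual register stays inside its own subspace of dimension at most $N+2$. On that subspace $\cS_{\bG}$ is a channel with high probability.

\begin{proposition}[Pure inputs]\label{prop:pure}
Let $X=\psi_1\otimes\dots\otimes\psi_n$, and suppose that $q_{E,N}(X)\le q$ for every subspace $E$. Then the left side of~\eqref{eq:JL} is at most $3nq+5n^2p$.
\end{proposition}

\begin{proof}
Choose an orthonormal basis $v_1,\dots,v_s$ of the span of the $\ket{\psi_i}$, so that $s\le n$. Let $E_j$ be the span of $v_1,\dots,v_j$, let $P_j$ be its projector, and put
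\[
X_j=\cC_{E_j,K}(X),\qquad 0\le j\le s .
\]
Then $X_s=X$, because $X$ lies in the block $\lambda=\varnothing$ for $E_s$. Also $\|\cR_N(X)-X_0\|_1\le q$ by~\eqref{eq:R}.

\emph{Supports.} The state $X$ is supported on $\bigotimes_i(\C P_j\ket{\psi_i}\oplus E_j^\perp)$, and this space is invariant under $\mathrm U_{E_j}$. By Lemma~\ref{lem:partial}(c), $X_j$ is supported on it too, as well as on $(E_j\oplus K)^{\otimes n}$. So $X_j$ is supported on $\bigotimes_i(\C P_j\ket{\psi_i}\oplus K)$. For $1\le j\le s$, it follows that $X_{j-1}$ and $X_j$ are both supported on $\bigotimes_iH_{ij}$, where
\[
H_{ij}=\C P_{j-1}\ket{\psi_i}\oplus K_j,\qquad K_j=\C v_j\oplus K .
\]

\emph{Cutoffs.} For $1\le j\le s$, let $\cG_j$ be the event that $\bG$ is a contraction on $H_{ij}$ for every $i$. Let $\cG_0$ be the event that it is a contraction on $K$, and let $\cG_{s+1}=\cG$. By~\eqref{eq:contr}, each event fails with probability at most $np$. Define
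\[
\Lambda_j(Y)=\E\bigl[\mathbf 1_{\cG_j}\,\cS_{\bG}^{\otimes n}(Y)\bigr].
\]
The target in~\eqref{eq:JL} is $\Lambda_{s+1}(X_s)$, and $\|\cJ(X)-\Lambda_0(X_0)\|_1\le q+p$.

\emph{Changing the cutoff.} Let $0\le j\le s$. On either of the events $\cG_j$ and $\cG_{j+1}$, the map $\cS_{\bG}^{\otimes n}$ restricts to a product of channels on a product space that supports $X_j$. On these events $\|\cS_{\bG}^{\otimes n}(X_j)\|_1\le1$, and therefore
\begin{equation}\label{eq:step1}
\|\Lambda_j(X_j)-\Lambda_{j+1}(X_j)\|_1\le2np .
\end{equation}

\emph{Changing the state.} Let $1\le j\le s$. The map $\Lambda_j$ is completely positive and trace non-increasing on operators supported on $\bigotimes_iH_{ij}$. Let $U$ be a unitary of $K_j$, extended by the identity. It preserves each $H_{ij}$, so $\bG U$ satisfies the condition defining $\cG_j$ exactly when $\bG$ does. Moreover, $\cS_G(UYU^\dag)=\cS_{GU}(Y)$, and $\bG U$ has the same law as $\bG$. Hence twirling the input over $\mathrm U(K_j)$ does not change the value of $\Lambda_j$, and it keeps the support inside $\bigotimes_iH_{ij}$. By Lemma~\ref{lem:partial}(b), (a), and (d), in that order,
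\begin{equation}\label{eq:step2}
\|\Lambda_j(X_j-X_{j-1})\|_1\le\|X_j-X_{j-1}\|_{[E_{j-1}]}\le\|X_j-X\|_{[E_j]}+\|X-X_{j-1}\|_{[E_{j-1}]}\le2q .
\end{equation}

Now apply~\eqref{eq:step1} and~\eqref{eq:step2} alternately along the chain
\[
\Lambda_0(X_0),\ \Lambda_1(X_0),\ \Lambda_1(X_1),\ \dots,\ \Lambda_s(X_s),\ \Lambda_{s+1}(X_s).
\]
The total error is at most $q+p+2(n+1)np+2nq\le3nq+5n^2p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:JL}]
Write $\rho_i=\E\,\bm\psi_i$ for independent random pure states $\bm\psi_i$. For each realization apply Proposition~\ref{prop:pure}, taking for $q$ the first bound of Lemma~\ref{lem:q}. That bound is multilinear in the states. Its average is thus at most $\tau^h/(h!)^2$ with $h=N-r+1$, which by~\eqref{eq:tail} is at most $(\epsilon/2n)^4$. We obtain
\[
\Bigl\|\cJ\Bigl(\bigotimes_i\rho_i\Bigr)-\E_{\bG}\bigotimes_i\omega_i(\bG)\Bigr\|_1\le\frac{3\epsilon}{16}+5n^2p,
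\qquad\omega_i(G):=\E_{\bm\psi_i}\bigl[\mathbf 1_{\tr G\bm\psi_iG^\dag\le1}\,\cS_G(\bm\psi_i)\bigr].
\]
Each $\omega_i(G)$ is positive semidefinite with trace at most one.

It remains to compare the two cutoffs. Lemma~\ref{lem:gauss} gives $\Pr[\tr\bG\omega\bG^\dag>1]\le e^{-b}$ for every state $\omega$. If $\tr G\psi G^\dag>1$, then $\|\cS_G(\psi)\|_1\le2\tr G\psi G^\dag$. Also $\E(\tr\bG\psi\bG^\dag)^2\le2$. The Cauchy--Schwarz inequality therefore gives
\[
\E_{\bG}\|\cS_{\bG}(\rho_i)-\omega_i(\bG)\|_1\le3e^{-b/2}.
\]
On $\cG$, every $\cS_{\bG}(\rho_i)$ is a state, so replacing the tensor factors one at a time costs at most $3ne^{-b/2}$ in total. The complement of $\cG$ costs at most $ne^{-b}$. The left side of~\eqref{eq:JL} is thus at most
\[
3\epsilon/16+5n^2be^{-b/16}+4ne^{-b/2}.
\]
For large $C$ this is below $\epsilon/2$, which leaves $\epsilon/2$ for compiling the circuit.
\end{proof}

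\subsection{Impossibility of a higher survival rate}

Let $\mathrm{SW}_{ij}$ swap output registers $i$ and $j$ when neither is erased, and let it be zero otherwise.

\begin{proposition}[Pairwise overlaps need dimension $\sqrt n$]\label{prop:swap}
Let $d\ge n\ge2$, and let $\mathcal N$ be any channel from $(\C^d)^{\otimes n}$ to $(\C^k\oplus\C\ket\bot)^{\otimes n}$. Suppose that the following hold for every orthonormal input $\psi_1\otimes\dots\otimes\psi_n$:
\begin{enumerate}
\item the expected number of unerased outputs is at most $\theta n$;
\item for all $i<j$, replacing $\psi_j$ by $\psi_i$ raises the expectation of $\mathrm{SW}_{ij}$ by at least $\gamma$.
\end{enumerate}
Then $\gamma(n-1)\le k\,(e\theta\sqrt n+1/2)$.
\end{proposition}

\begin{proof}
Let $\bar X$ be the average input over Haar-random orthonormal tuples, and let $\bar X_{ij}$ be the average after replacing $\psi_j$ by $\psi_i$. Both lie in the span of the $F_\pi$, and $\bar X$ is a real combination of the $\Pi_\lambda$. The trace of $F_\pi\bar X$ is $1$ for $\pi=\mathrm{id}$ and $0$ otherwise. The trace of $F_\pi\bar X_{ij}$ is $1$ for $\pi\in\{\mathrm{id},(i\,j)\}$ and $0$ otherwise. Such traces determine an operator in the span, so $\bar X_{ij}=\bar X(I+F_{(i\,j)})$.

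Take the canonical purification of $\bar X$, with reference system $\mathsf A=(\C^d)^{\otimes n}$, and apply $\mathcal N$ to the other half. The resulting state $\Omega$ has marginal $\bar X^T=\bar X$ on $\mathsf A$, and
\[
\tr\bigl[(F_{(i\,j)}\otimes\mathrm{SW}_{ij})\Omega\bigr]=\tr\bigl[\mathrm{SW}_{ij}\,\mathcal N(\bar X^{1/2}F_{(i\,j)}\bar X^{1/2})\bigr]=\tr\bigl[\mathrm{SW}_{ij}\,\mathcal N(\bar X_{ij}-\bar X)\bigr]\ge\gamma .
\]
So $T=\sum_{i<j}F_{(i\,j)}\otimes\mathrm{SW}_{ij}$ satisfies $\tr(T\Omega)\ge\gamma\binom n2$.

The operator $T$ preserves the label $\lambda$ on $\mathsf A$ and the set $S$ of unerased outputs. We claim that $T\preceq\frac12k\lambda_1|S|$ on the sector $(\lambda,S)$. On that sector, $T$ is the sum of all transpositions of $S$ acting on $(\C^d\otimes\C^k)^{\otimes S}$. Each eigenvalue is therefore the content sum of some $\nu\vdash|S|$ that occurs in the sector, and this sum is at most $\frac12\nu_1|S|$.

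We bound $\nu_1$ by an argument familiar from the study of Kronecker coefficients (cf.~\cite{Dvir}). If $\nu$ occurs, the sector contains a nonzero vector fixed by the simultaneous permutations of some $\nu_1$ positions of $S$. The representation $\Sp_\mu\otimes\Sp_{\mu'}$ has an invariant vector only if $\mu=\mu'$. So one diagram $\mu\vdash\nu_1$ occurs both in $(\C^k)^{\otimes\nu_1}$ and in the restriction of $\Sp_\lambda$. Then $\ell(\mu)\le k$ and $\mu\subseteq\lambda$, which gives $\nu_1\le k\lambda_1$ and proves the claim.

In the state $\Omega$ the label $\lambda$ has the Plancherel distribution. Integrating~\eqref{eq:tail} with $\tau=n$ gives $\E(\bm\lambda_1-e\sqrt n)_+\le1/2$. Hence
\[
\gamma\binom n2\le\frac k2\,\E\bigl[\bm\lambda_1|\bm S|\bigr]\le\frac k2\Bigl(e\sqrt n\cdot\theta n+\frac n2\Bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Each register survives with probability at most $t+\epsilon\le2t$. For unit vectors,
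\[
\E\,|\langle\psi|\bG^\dag\bG|\phi\rangle|^2=t^2\bigl(|\langle\psi|\phi\rangle|^2+1/k\bigr),\qquad\E\|\bG\ket\psi\|^8\le24t^4 .
\]
Since $\Pr[\cG]\ge1-\epsilon$, inserting $\mathbf 1_{\cG}$ lowers the first expectation by at most $\sqrt{24\epsilon}\,t^2$. The gain in the second hypothesis of Proposition~\ref{prop:swap} is therefore at least $t^2-\sqrt{24\epsilon}\,t^2-2\epsilon\ge t^2/2$. With $\theta=2t$ we get $t^2n/4\le k(2et\sqrt n+1/2)$. If $t\sqrt n\le1$ there is nothing to prove. Otherwise the right side is at most $6kt\sqrt n$, and so $t\le24k/\sqrt n$.
\end{proof}

\section{Application to learning symmetric properties}

We use the tomography algorithm of Pelecanos, Spilecki, Tang, and Wright~\cite{PSTW}. On $n$ registers of dimension $k$, it first applies the random purification channel of Tang, Wright, and Zhandry~\cite{TWZ}. That channel maps $\rho^{\otimes n}$ to the average of $\psi^{\otimes n}$ over Haar-random purifications $\ket\psi\in\C^k\otimes\C^k$ of $\rho$. The algorithm then performs Hayashi's measurement~\cite{Hayashi} on $\vee^n(\C^k\otimes\C^k)$, whose elements are proportional to $u^{\otimes n}\,\mathrm du$ for unit vectors $\ket u$. It outputs the marginal of $u$ on the first factor. The algorithm is covariant under $\mathrm U(k)$.

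\subsection{Approximately low-rank states}

We need to run this algorithm on inputs that are not tensor powers. Let $\Omega\succeq0$ be supported on $\vee^n(\C^k\otimes\C^k)$, and let $\mathsf B$ denote the purifying registers. The random purification channel sends $\tr_{\mathsf B}\Omega$ to the twirl of $\Omega$ on $\mathsf B$. Indeed, this holds for $\Omega=\psi^{\otimes n}$, and these operators span all operators on the symmetric subspace. So the estimate on input $\tr_{\mathsf B}\Omega$ has the same law as if $\Omega$ itself were measured.

Let $\mu_\Omega$ be the resulting measure on outcomes $u$. For a unit vector $\ket\phi$, write $\phi^{(1)}$ for its projector acting on the first pair of registers. Then
\begin{equation}\label{eq:hayashi}
\int\bigl(1-|\langle u|\phi\rangle|^2\bigr)\,\mathrm d\mu_\Omega(u)=\frac{(k^2-1)\tr\Omega+n\tr[(I-\phi^{(1)})\Omega]}{n+k^2}.
\end{equation}
This standard identity follows from $\int u^{\otimes m}\,\mathrm du=\Pi_{(m)}/\tr\Pi_{(m)}$ and $\Pi_{(n+1)}=\frac1{n+1}\bigl(I+\sum_{i\le n}F_{(i\ n+1)}\bigr)(\Pi_{(n)}\otimes I)$.

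\begin{proof}[Proof of Corollary~\ref{cor:robust}]
Let $E$ be a subspace of dimension $2r$ that contains the top $r$ eigenvectors of each state, and let $P$ be its projector.

\emph{First item.} Put $n=\lceil r^2/\delta\rceil$ and $q=10^{-3}$. The state $X=\rho^{\otimes n}\otimes\sigma^{\otimes n}$ is $(2r,4r^2)$-concentrated. By~\eqref{eq:tail} we can choose $N=O(r)$ so that the bound of Lemma~\ref{lem:q} is at most $q$ for all such states, for $N$ and for all larger dimensions. Let $k=2r+N$. The algorithm applies $\cR_k$ and then runs tomography on each half.

For the analysis, identify $\C^k$ with $E\oplus K$, where $K\perp E$ has dimension $N$, and let $Y=\cC_{E,K}(X)$. Then $\tr Y\ge1-q$, and
\[
\|\cR_k(X)-Y\|_{[0]}\le\|\cR_k(X)-X\|_{[0]}+\|X-Y\|_{[E]}\le3q .
\]
The existence of a suitable $W$ is unaffected by conjugating both estimates by the same unitary. So success is a $\mathrm U(k)$-invariant test, and by Lemma~\ref{lem:partial}(b) we may take the input to be $Y$ at a cost of $3q$.

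Let $\ket\psi$ purify $\rho$, and let $\ket\phi$ be its normalized truncation to the top $r$ Schmidt terms. Then $|\langle\phi|\psi\rangle|^2\ge1-\delta$, and $\ket\phi\in E\otimes E_{\mathsf B}$ for some $E_{\mathsf B}$ of dimension $2r$. Choose $K_{\mathsf B}\perp E_{\mathsf B}$ of dimension $N$. Starting from $\psi^{\otimes n}\otimes\sigma^{\otimes n}$, apply $\cC_{E,K}$ to the $2n$ data registers and $\cC_{E_{\mathsf B},K_{\mathsf B}}$ to the $n$ purifying registers. Then discard the last $n$ data registers, and call the result $\Omega$.

By Lemma~\ref{lem:partial}(c), the Kraus operators commute with permutations on either side. They also commute with $\phi^{(1)}$, which is a sum of products of operators supported on $E$ and on $E_{\mathsf B}$. Hence $\Omega$ is supported on $\vee^n(\C^k\otimes\C^k)$, and $\tr[(I-\phi^{(1)})\Omega]\le\delta$. The purifying registers also start in a $(2r,4r^2)$-concentrated state. So $\tr_{\mathsf B}\Omega$ is within $q$ in trace norm of the marginal of $Y$ on the first half.

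By~\eqref{eq:hayashi} and Markov's inequality,
\[
1-|\langle u|\phi\rangle|^2\le(k^2/n+\delta)/q=O(\delta)
\]
outside a set of $\mu_\Omega$-measure $q$. For such $u$ we have $F(\widehat\rho,\rho)\ge|\langle u|\psi\rangle|^2\ge1-O(\delta)$. The same argument applies to $\sigma$, with the same embedding of $\C^k$. The total failure probability is at most $8q$.

\emph{Second item.} If $m\ge r^2/\delta$, use the first item and prepare copies of the estimates. Now let $m<r^2/\delta$. We may assume that $\delta$ is below a small constant. Take $C'm$ copies of each state, for a large constant $C'$. The input is $(2r,2C'r^2)$-concentrated. So Theorem~\ref{thm:JL} applies with $\epsilon=10^{-3}$, $t=1/4$, and $k=\lceil\max\{b,2r/\delta\}\rceil=O(r/\delta)$. Output the first $m$ survivors of each kind, or a fixed state if there are too few.

Let $\bG_1=2\bG$, whose entries have variance $1/k$. In the target state, the survivors are copies of $\widehat\rho\propto\bG_1\rho\bG_1^\dag$ and $\widehat\sigma\propto\bG_1\sigma\bG_1^\dag$. By the polar decomposition there is an isometry $W$ with $W\bG_1P=(P\bG_1^\dag\bG_1P)^{1/2}$. We have $|\sqrt x-1|\le|x-1|$ and $\E(P\bG_1^\dag\bG_1P-P)^2=(2r/k)P$. Therefore
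\[
\E\|(W\bG_1-I)P\sqrt\rho\|_2^2\le\delta,\qquad\E\|(W\bG_1-I)(I-P)\sqrt\rho\|_2^2\le4\delta ,
\]
and likewise for $\sigma$. With probability $0.999$, both $\|W\bG_1\sqrt\rho-\sqrt\rho\|_2^2$ and $\|W\bG_1\sqrt\sigma-\sqrt\sigma\|_2^2$ are $O(\delta)$. Uhlmann's theorem then gives the fidelity bounds. On the same event each copy survives with probability at least $1/8$. For large $C'$ there are then enough survivors with probability $0.999$.
\end{proof}

\subsection{States of arbitrary rank}

For positive semidefinite matrices, define
\[
D_\infty(\rho,\rho')=\inf\{\|A-A'\|_\infty:\ AA^\dag=\rho,\ A'A'^\dag=\rho'\},
\]
where the factors may have any number of columns. This is an operator-norm version of the Bures distance. It obeys the triangle inequality, because two factorizations of one matrix, padded with zero columns, differ by a unitary on the right.

\begin{theorem}[Tomography up to a common isometry]\label{thm:tomo}
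Let $\rho,\sigma$ be arbitrary states and $0<\delta<1$. From $O(1/\delta^4)$ copies of each, one can compute positive semidefinite matrices $\widehat\rho,\widehat\sigma$ of dimension $O(1/\delta^2)$ and trace $O(1)$ such that, with probability at least $0.9$, some isometry $W$ satisfies
\[
D_\infty(W\widehat\rho\,W^\dag,\rho)<\delta\quad\text{and}\quad D_\infty(W\widehat\sigma W^\dag,\sigma)<\delta .
\]
\end{theorem}

\begin{proof}
Take $n=k^2$ copies of each state, and apply Theorem~\ref{thm:JL} with $(r,\tau)=(0,2n)$ and $\epsilon=0.01$. Here $b=O(k)$, so $t$ can be a universal constant. Put $\bG_1=\bG/\sqrt t$. Up to error $0.01$, we now hold $n$ copies each of the $(k+1)$-dimensional states $\cS_{\bG}(\rho)$ and $\cS_{\bG}(\sigma)$.

Run tomography on the first of these, and view the outcome $u$ as a square matrix with $D=(k+1)^2$ entries. Given the random purification $A$, which satisfies $AA^\dag=\cS_{\bG}(\rho)$, the density of $u$ is proportional to $|\tr A^\dag u|^{2n}$. After absorbing a phase into $A$,
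\[
u=\sqrt{\bm y}\,A+\sqrt{1-\bm y}\,\bm Z,
\]
where $\bm y\sim\mathrm{Beta}(n+1,D-1)$ and $\bm Z$ is uniform on the unit sphere orthogonal to $A$. The mean $\bar y$ of $\bm y$ is $(n+1)/(n+D)\ge1/3$, and its variance is at most $1/n$. The matrix $\bm Z$ is the normalized projection of a standard Gaussian matrix onto a hyperplane. Direction and length are independent, so Jensen's inequality and Lemma~\ref{lem:gauss} give $\E\|\bm Z\|_\infty^2=O(k)/(D-1)=O(1/k)$. It follows that $\E\|u/\sqrt{\bar y}-A\|_\infty^2=O(1/k)$.

Let $\widehat A$ be $u/\sqrt{t\bar y}$ with its row $\bot$ deleted, and put $\widehat\rho=\widehat A\widehat A^\dag$. Then $\tr\widehat\rho\le3/t$ and $\E\,D_\infty(\widehat\rho,\bG_1\rho\bG_1^\dag)^2=O(1/k)$. Define $\widehat\sigma$ in the same way.

Lemma~\ref{lem:iso} provides an isometry $W$, depending on $\bG_1$, with $\E\|(W\bG_1-I)\sqrt{\rho+\sigma}\|_\infty^2=O(1/k)$. Since $\rho\preceq\rho+\sigma$, this norm is at least $\|W\bG_1\sqrt\rho-\sqrt\rho\|_\infty$, and likewise for $\sigma$. The triangle inequality and Markov's inequality finish the proof, with $k$ a large multiple of $1/\delta^2$.
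\end{proof}

For the last proof we need two known estimates. Araki and Yamagami~\cite{AY} showed that $\||A|-|B|\|_2\le\sqrt2\|A-B\|_2$. Next, let $X,Y\succeq0$. By~\cite[Lemmas~2.1 and~2.2]{Ricard}, in the form used in~\cite{LT},
\begin{equation}\label{eq:ricard}
\|X^p-Y^p\|_{2/p}\le\begin{cases}\|X-Y\|_2^p,&0<p\le1,\\ 3\|X-Y\|_2\max\{\|X\|_2,\|Y\|_2\}^{p-1},&1<p<2.\end{cases}
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:min}]
Put $\beta=1-\alpha$. Apply Theorem~\ref{thm:tomo} with $\delta^2=\xi/r$, where $\xi\le1/2$ is chosen below. This uses $O(r^2/\xi^2)$ copies. Output $\tr(\widehat\rho_r^{\,\alpha}\widehat\sigma^\beta)$, where $\widehat\rho_r$ keeps the $r$ largest eigenvalues of $\widehat\rho$. The output is invariant under isometries, so we suppress $W$. On success there are factors $A,\widehat A,B,\widehat B$ of $\rho,\widehat\rho,\sigma,\widehat\sigma$ with $\|\widehat A-A\|_\infty\le\delta$ and $\|\widehat B-B\|_\infty\le\delta$.

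Since $A$ has rank at most $r$, the rank-$r$ truncation $\widehat A_r$ satisfies $\|\widehat A_r-A\|_\infty\le2\delta$. The difference has rank at most $2r$. The Araki--Yamagami inequality, applied to the adjoints, gives $\|\widehat\rho_r^{\,1/2}-\rho^{1/2}\|_2\le4\sqrt\xi$. By H\"older's inequality and~\eqref{eq:ricard} with $p=2\alpha$,
\[
\bigl|\tr[(\widehat\rho_r^{\,\alpha}-\rho^\alpha)\widehat\sigma^\beta]\bigr|=O(\xi^{\min\{\alpha,1/2\}}).
\]

The remaining error is
\[
\tr[\rho^\alpha(\widehat\sigma^\beta-\sigma^\beta)]=\frac{\sin\pi\beta}\pi\int_0^\infty\tr(\rho^\alpha\Delta_s)\,s^{\beta-1}\,\mathrm ds,
\]
where
\[
\Delta_s=\frac{\widehat\sigma}{\widehat\sigma+s}-\frac\sigma{\sigma+s}=s(\sigma+s)^{-1}\bigl[B(\widehat B-B)^\dag+(\widehat B-B)\widehat B^\dag\bigr](\widehat\sigma+s)^{-1}.
\]
We have $\|(\sigma+s)^{-1}B\|_\infty\le1/(2\sqrt s)$, and the same holds with hats. So $\|\Delta_s\|_\infty\le\min\{1,\delta/\sqrt s\}$. Since $\|B\|_2$ and $\|\widehat B\|_2$ are $O(1)$, we also have $\|\Delta_s\|_2=O(\delta/s)$.

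If $\beta<1/2$, the first bound and $\|\rho^\alpha\|_1\le r^\beta$ show that the integral is $O(\xi^\beta)$. If $\beta\ge1/2$, we use that estimate only for $s\le1/r$. This range contributes $O(\sqrt\xi)$ when $\beta>1/2$, and $O(\sqrt\xi\log(1/\xi))$ when $\beta=1/2$. For $s>1/r$, the second bound and $\|\rho^\alpha\|_2\le r^{\beta-1/2}$ give a contribution of $O(\sqrt\xi)$.

The total error is $O(\xi^{\min\{\alpha,\beta\}})$, with an extra factor $\log(1/\xi)$ when $\alpha=1/2$. Take $\xi$ to be a small multiple of $\epsilon^{1/\min\{\alpha,\beta\}}$, or of $\epsilon^2/\log^2(1/\epsilon)$ when $\alpha=1/2$.
\end{proof}

\appendix
\section{Facts about Gaussian matrices}

\begin{lemma}[Standard norm bounds]\label{lem:gauss}
Let $\bm Z$ be a $k\times s$ matrix of independent complex Gaussians of variance one. For every state $\omega$ on $\C^s$ and every $u\ge0$,
\[
\Pr\bigl[\|\bm Z\sqrt\omega\|_2>\sqrt k+u\bigr]\le e^{-u^2},\qquad
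\Pr\bigl[\|\bm Z\|_\infty>\sqrt k+\sqrt s+2u\bigr]\le2se^{-u^2}.
\]
In particular, $\E\|\bm Z\|_\infty^2=O(k+s)$.
\end{lemma}

\begin{proof}
The function $Z\mapsto\|Z\sqrt\omega\|_2$ is $1$-Lipschitz and has mean at most $\sqrt k$, so the first bound is Gaussian concentration. For the second, Householder reflections bring $\bm Z$ to bidiagonal form~\cite{DE}. There are at most $s$ diagonal entries, each distributed as the norm of a Gaussian vector of dimension at most $k$. There are at most $s$ superdiagonal entries, each distributed as the norm of a Gaussian vector of dimension at most $s$. The operator norm is at most the sum of the two maxima. Apply the first bound to each entry and take a union bound. Integrating the tail gives the last claim.
\end{proof}

\begin{lemma}[A Gaussian matrix is nearly isometric on a state]\label{lem:iso}
Let $d\ge k$, let $M\succeq0$ act on $\C^d$, and let $\bG$ be a $k\times d$ matrix of independent complex Gaussians of variance $1/k$. There is an isometry $W\colon\C^k\to\C^d$, depending on $\bG$ and $M$, such that
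\[
\E\|(W\bG-I)\sqrt M\|_\infty^2=O(\tr M/k).
\]
\end{lemma}

\begin{proof}
Work in an eigenbasis of $M$, with eigenvalues $a_1\ge a_2\ge\cdots$. Write the first $k$ columns of $\bG$ as $QR$, with $Q$ unitary and $R$ upper triangular with positive diagonal. Let $W$ be $Q^\dag$ followed by the inclusion of the first $k$ coordinates. By Gram--Schmidt, the entries of $R$ above the diagonal are independent Gaussians of variance $1/k$, and $kR_{jj}^2$ has the Gamma distribution with shape $k-j+1$.

For $m$ a power of two, let $P_m$ project onto the coordinates $m\le j<2m$. We claim that
\[
\E\|(W\bG-I)P_m\|_\infty^2=O(m/k).
\]
If $2m>k$, this follows from the triangle inequality and Lemma~\ref{lem:gauss}. Otherwise these columns belong to $R-I$. Their off-diagonal part is a $2m\times m$ Gaussian matrix with some entries set to zero. By Jensen's inequality and Lemma~\ref{lem:gauss}, it contributes $O(m/k)$. On the diagonal,
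\[
|R_{jj}-1|\le|R_{jj}^2-1|\le2m/k+|R_{jj}^2-\E R_{jj}^2| .
\]
Each of the $m$ fluctuations has variance at most $1/k$, so the diagonal also contributes $O(m/k)$. This proves the claim.

Finally, $M\preceq\sum_ma_mP_m$, with $m$ ranging over powers of two. Hence
\[
\|(W\bG-I)\sqrt M\|_\infty^2\le\sum_ma_m\|(W\bG-I)P_m\|_\infty^2 .
\]
Take expectations and use $\sum_mma_m\le2\tr M$.
\end{proof}

\end{document}
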